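# How stable is stacking? Sharp bounds for stacking, bag-stacking and dag-stacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking trains a combiner on the predictions of base models. Arsov, Pavlovski and Kocarev stated that its hypothesis stability is at most the product of the stabilities of its parts. We show that this is false and determine the correct law up to an absolute constant. We then study bag-stacking and dag-stacking with arbitrary bounded base algorithms and arbitrary data. The best known guarantee in this setting, due to Soloff, Barber and Willett, requires fixed weights. We extend it to weights learned from the same $m$ examples and find the exact worst-case order in the penalty parameter $\lambda$. For small $\lambda$, the mean-square stability is of order $\min\{1,1/(\lambda^{3/2}m)\}$ under an entropy penalty and $\min\{1,\log(1/\lambda)/(\lambda m)\}$ under a ridge penalty.

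## 1 Introduction

Stacking [2, 4] is a widely used way of combining predictors: a second learning algorithm decides how much to trust each of them. When the predictors are trained on bootstrap samples or subsamples, the method is called bag-stacking or dag-stacking [5]. With a linear combiner, it is bagging [3] with learned weights.

Stability measures how much a model moves when one training example is deleted, and it leads to bounds on the generalization error [6, 7]. Arsov, Pavlovski and Kocarev [1] asked how the stability of a stack depends on that of its parts, and proposed a product formula. Since then, bagging has been shown to stabilize every bounded base algorithm [8, 9, 10]. Those results do not cover learned weights. The difficulty is that deleting one example changes the base models, and hence every row of the combiner's training set.

Our contributions are the following.

- We refute the product formula. If the base stabilities sum to $\beta_\Sigma$ and the combiner has uniform stability $\gamma$, the worst-case hypothesis stability of cross-validated stacking is of order $\min\{1,\gamma+\beta_\Sigma+m\gamma\beta_\Sigma\}$ (Theorem 5.1).
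- We prove that bag-stacking and dag-stacking are stable with no stability assumption on the base algorithms (Theorems 5.2 and 5.3). The bound of [8, 9], with its constant, is the case $\lambda=\infty$ of Theorem 5.2.
- We prove matching lower bounds for every $\lambda$ (Theorem 5.4).

The last two items are the main result. For $\kappa=1/\lambda\ge2$, they give the following worst-case orders of the change in a prediction, each capped at 1.

| Weights | Mean change | Root-mean-square change | Tends to 0 if and only if |
|---|---|---|---|
| uniform [8, 9] | $1/\sqrt m$ | $1/\sqrt m$ | always |
| learned, entropy penalty | $\sqrt{\kappa/m}+\kappa^{3/2}/m$ | $\kappa^{3/4}/\sqrt m$ | $\lambda m^{2/3}\to\infty$ |
| learned, ridge penalty | $\sqrt{\kappa\log\kappa/m}$ | $\sqrt{\kappa\log\kappa/m}$ | $\lambda m/\log m\to\infty$ |

Section 2 fixes notation, Section 3 defines the ensembles, and Section 4 reviews earlier work. Section 5 contains the results and proofs, and Section 6 concludes.

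## 2 Notation and prerequisites

A training set is $\mathcal D=(z_1,\dots,z_m)$, with $z_j=(x_j,y_j)$ and $m\ge3$. Deleting $z_i$ gives $\mathcal D^{\setminus i}$. The model trained on $\mathcal D$ is written $f_{\mathcal D}$, or $F_{\mathcal D}$ for an ensemble. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $c$ denotes positive absolute constants, and $\asymp$ means equality up to such constants.

For distributions $v,\mu$ on a finite set, $\mathbf E_v$ is expectation under $v$, and

$$\mathrm{KL}(v\|\mu)=\sum v\log\frac v\mu,\qquad \chi^2(v\|\mu)=\sum\frac{v^2}{\mu}-1,\qquad \mathrm{TV}(v,\mu)=\tfrac12\|v-\mu\|_1 .$$

We use Pinsker's inequality $\mathrm{TV}^2\le\frac12\mathrm{KL}$ and the Donsker–Varadhan inequality

$$\mathbf E_vX\le \mathrm{KL}(v\|\mu)+\log\mathbf E_\mu e^X. \tag{1}$$

## 3 Combining predictors with learned weights

### 3.1 Stacking

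Let $\boldsymbol f_{\mathcal D}=(f^{(1)}_{\mathcal D},\dots,f^{(T)}_{\mathcal D})$ be the base models. A combiner $g$ is trained on a set $\tilde{\mathcal D}$ of $m$ rows, and the stack predicts $g_{\tilde{\mathcal D}}(\boldsymbol f_{\mathcal D}(x))$. In *cross-validated stacking* [2], row $j$ is $(\boldsymbol f_{\mathcal D^{\setminus j}}(x_j),y_j)$. In *in-sample stacking*, the version in [1], it is $(\boldsymbol f_{\mathcal D}(x_j),y_j)$.

### 3.2 Bag-stacking and dag-stacking as weighted bagging

A *bag* is a sequence of $n\ge1$ indices drawn uniformly from $\{1,\dots,m\}$. As in [1], they are drawn with replacement in bag-stacking, and without replacement ($n<m$) in dag-stacking.

A *member* $r$ consists of a bag and an independent seed $\omega$, drawn from any distribution on a finite set. The seed selects a base algorithm, so heterogeneous and randomized ensembles are included. Training that algorithm on the bag gives a model $f_r$ with values in $[0,1]$. Nothing else is assumed about the base algorithms.

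Let $Q$ be the law of $r$ and $\Omega$ its support. Put

$$\Omega_i=\{r: i\text{ is not in the bag}\},\qquad q=Q(\Omega_i),\qquad p=1-q .$$

On $\mathcal D^{\setminus i}$ we keep the bag size $n$, so members have law $Q_i=Q(\cdot\mid\Omega_i)$.

The combiner's loss $\ell(u,y)$ is convex and differentiable in $u\in[0,1]$. Its derivative $\ell'$ is 1-Lipschitz and satisfies $|\ell'|\le1$. Examples are the squared loss $\frac12(u-y)^2$ with $y\in[0,1]$ and a rescaled logistic loss.

**Definition 3.1 (Penalized combiner).** Draw $T$ independent members and let $\mu$ be their empirical distribution. For $T=\infty$, let $\mu=Q$. The ensemble predicts $F_{\mathcal D}(x)=\mathbf E_vf_r(x)$, where $v$ is the distribution on the support of $\mu$ that minimizes

$$\kappa R(v)+\Psi(v\mid\mu),\qquad R(v)=\frac1m\sum_{j=1}^m\ell\big(\mathbf E_vf_r(x_j),y_j\big),\qquad \kappa=\frac1\lambda. \tag{2}$$

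The *entropy penalty* is $\Psi=\mathrm{KL}(v\|\mu)$, and the *ridge penalty* is $\Psi=\frac12\chi^2(v\|\mu)$.

This is a penalized form of stacked regression with convex weights [4]. At $\kappa=0$ it is bagging or subbagging. Both penalties are 1-strongly convex in $\|\cdot\|_1$, by the Pinsker and Cauchy–Schwarz inequalities respectively. In particular, the minimizer is unique.

## 4 Related work: stability of ensembles

### 4.1 Notions of stability

**Definition 4.1 (Hypothesis and uniform stability [6]).** An algorithm has hypothesis stability $\beta$ at size $m$ if $\mathbf E|\ell(f_{\mathcal D}(x),y)-\ell(f_{\mathcal D^{\setminus i}}(x),y)|\le\beta$ for every $i$, where the examples and $(x,y)$ are i.i.d. It has uniform stability $\gamma$ if this difference is at most $\gamma$ for all $\mathcal D,i,x,y$.

**Definition 4.2 (Assumption-free stability, after [8, 9]).** For a fixed training set $\mathcal D$ and test input $x$, let

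$$\Delta_i=F_{\mathcal D^{\setminus i}}(x)-F_{\mathcal D}(x),\qquad S_k=\Big(\frac1m\sum_{i=1}^m\mathbf E|\Delta_i|^k\Big)^{1/k},\quad k=1,2 .$$

The expectation is only over the members, which are drawn independently for each training set.

Our ensembles treat the examples symmetrically. Hence a bound $S_1\le\beta$ for all $\mathcal D,x$ gives hypothesis stability $L\beta$ for every data distribution and every $L$-Lipschitz loss.

### 4.2 Known bounds for bagging and stacking

Elisseeff, Evgeniou and Pontil [7] bounded the stability of bagging in terms of that of its base algorithm; see [11] for recent results of this kind. Soloff, Barber and Willett removed the assumption on the base algorithm.

**Theorem 4.1 (Stability of bagging [8], [9, Thm. 6]).** *For $\kappa=0$, $T=\infty$ and all $\mathcal D,x$,*

$$S_2\le\beta_0:=\sqrt{\frac{p}{4q(m-1)}} .$$

Barber and Samworth [10] extended this to general averaging schemes and perturbations. In their result for bagging, the probability of each bag is fixed in advance.

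Foster et al. [12] allow data-dependent weights of size $O(1/T)$. They bound the generalization error through the stability of the *set* of all such mixtures, which does not control the movement of the selected mixture. Eaton et al. [13] bound the disagreement between stacks built from independently sampled models.

For stacking, [1, Sec. 5.1] states the hypothesis stability bound

$$\beta(\text{stack})\le\beta(g)\prod_{t=1}^T\beta(f^{(t)}). \tag{3}$$

Its bounds for bag-stacking and dag-stacking multiply the right side by a binomial tail probability.

## 5 Stability analysis: when is a learned combination stable?

### 5.1 Stability of stacking

**Example 5.1 (The product formula fails).** Let the base algorithms be constant and the labels be fair coin flips. Let the combiner predict the majority label of its rows, with ties going to 0. The right side of (3) is zero. Yet deleting an example changes the prediction with probability of order $m^{-1/2}$. Resampling does not affect constant base models, so the versions of (3) for bag-stacking and dag-stacking fail too.

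**Theorem 5.1 (Hypothesis stability of stacking).** *Let the base algorithms be binary classifiers with hypothesis stabilities $\beta_1,\dots,\beta_T$ for the classification loss, and put $\beta_\Sigma=\sum_t\beta_t$. Let the combiner have uniform stability $\gamma\le1$ for a loss with values in $[0,1]$. Assume these bounds at sizes $m$ and $m-1$.*

*(a) Cross-validated stacking has hypothesis stability*

$$\min\{1,\ \gamma+\beta_\Sigma+2(m-1)\gamma\beta_\Sigma\}. \tag{4}$$

*(b) For all values of the parameters, some instance attains at least $1/11$ of (4).*

*(c) For in-sample stacking, the expected change in loss can be at least $1/3$ with $\beta_\Sigma=0$ and $\gamma=1/m$.*

*Proof.* (a) For binary classifiers, the loss changes exactly when the prediction does. So the base predictions at the test point change with probability at most $\beta_\Sigma$. The same holds for each row $j\ne i$, because $z_j$ is independent of $\mathcal D^{\setminus j}$. Deleting row $i$ costs at most $\gamma$, and replacing a changed row costs at most $2\gamma$. Taking expectations gives (4).

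(b) By decreasing the $\beta_t$, we may assume $\beta_\Sigma\le1$. Use the absolute loss and labels equal to 0. Let $x=(u,b)$, with $u$ uniform on $[0,1]$ and $b$ an independent fair bit. Take disjoint intervals $I_t$ of lengths $\beta_t$ and set

$$f^{(t)}_{\mathcal D}(x)=\mathbf 1\{u\in I_t\}\,(b\oplus b_1\oplus\dots\oplus b_m),$$

with the same rule at every sample size. This has hypothesis stability $\beta_t/2$. Consider three $\gamma$-stable combiners.

The first returns the maximum of its inputs, and gives an expected change of $\beta_\Sigma/2$. The second returns $\gamma$ times the parity of the number of rows, and gives $\gamma$.

The third returns $\min\{1,\gamma N\}$, where $N$ counts the nonzero rows. If $b_i=1$, exactly one of $\mathcal D,\mathcal D^{\setminus i}$ has an odd bit sum. One stack then returns 0, and the other returns at least $\min\{1,\gamma N'\}$, where $N'\sim\mathrm{Bin}(m-1,\beta_\Sigma)$ is independent of $b_i$. The expected change is at least

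$$\tfrac12\mathbf E\big[1-(1-\gamma)^{N'}\big]=\tfrac12\big[1-(1-\gamma\beta_\Sigma)^{m-1}\big]\ge\tfrac14\min\{1,(m-1)\gamma\beta_\Sigma\}.$$

Thus (4) is at most $1+2+8$ times the largest of the three values.

(c) Use the single base model $\mathbf 1\{x\in\{x_1,\dots,x_m\}\}(b_1\oplus\dots\oplus b_m)$, which vanishes almost surely at a test point. Use the third combiner with $\gamma=1/m$. Whenever $b_i=1$, the output changes by at least $(m-1)/m$. ∎

For example, take three nearest-neighbor classifiers with $k_1,k_2,k_3$ neighbors and a combiner with $\gamma=1/(\lambda m)$. Then (4) is $O\big((1+1/\lambda)(k_1+k_2+k_3)/m\big)$, whereas (3) would give order $m^{-4}$.

### 5.2 Stability of bag-stacking and dag-stacking

We now drop all stability assumptions on the base algorithms. Fix $\mathcal D$ and $x$, and write

$$f(r)=f_r(x),\qquad \phi(r)=m^{-1/2}\big(f_r(x_j)\big)_{j=1}^m,\qquad \eta_i(r)=\mathbf 1_{\Omega_i}(r)-q .$$

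Both $f$ and $\phi$ have norm at most 1 and a range of diameter at most 1. Under any distribution, their covariances have trace at most $1/4$.

Let $w$ minimize (2) for $\mu=Q$. Put $h=w/Q$ and

$$G(r)=\frac1m\sum_j\ell'\big(\mathbf E_wf_r(x_j),y_j\big)\,f_r(x_j).$$

Then $\max G-\min G\le1$. Convexity and smoothness of $\ell$ give

$$R(v)=R(w)+\mathbf E_vG-\mathbf E_wG+B(v),\qquad 0\le B(v)\le\tfrac12\|\mathbf E_v\phi-\mathbf E_w\phi\|^2. \tag{5}$$

For the squared loss, the last inequality is an equality.

For any distribution $\mu$ on $\Omega$, let $u_\mu$ minimize (2), using all $m$ rows. Let $v_\mu$ minimize the linearized objective $\kappa\mathbf E_vG+\Psi(v\mid\mu)$. The first-order optimality condition, which is necessary and sufficient, reads $w=v_Q$.

The first lemma is the usual strong convexity argument [6].

**Lemma 5.1 (Comparison).** *For either penalty and every $\mu$:*

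*(a) deleting one row from $R$ moves $u_\mu$ by at most $\kappa/(2m)$ in total variation;*

*(b) $\mathrm{TV}(u_\mu,v_\mu)\le\frac12\sqrt\kappa\,\|\mathbf E_{v_\mu}\phi-\mathbf E_w\phi\|$.*

*Proof.* By strong convexity, each objective exceeds its minimum by at least $2d^2$ at total variation distance $d$ from its minimizer.

(a) Let $\ell_i$ be the loss on row $i$ and $R^{\setminus i}$ the average loss on the other rows. Then $R-R^{\setminus i}=(\ell_i-R^{\setminus i})/m$ is $(2/m)$-Lipschitz in total variation. Adding the two optimality inequalities gives $4d^2\le2\kappa d/m$.

(b) By (5), the objective (2) is the linearized objective plus $\kappa B$ plus a constant. Hence $2\,\mathrm{TV}(u_\mu,v_\mu)^2\le\kappa B(v_\mu)-\kappa B(u_\mu)\le\kappa B(v_\mu)$. ∎

The next lemma says that weights close to $Q$ cannot depend strongly on many examples. It is related to the entropic form of Chang's inequality [19], and it uses the Gaussian linearization of [15].

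**Lemma 5.2 (Total influence).** *Let $v$ be a distribution on $\Omega$, let $\psi:\Omega\to\mathbb R^d$, and put $\Sigma=\mathbf E_v\psi\psi^\top$. Then*

$$\sum_i(\mathbf E_v\eta_i)^2\le\mathrm{KL}(v\|Q),\qquad \sum_i\|\mathbf E_v[\eta_i\psi]\|^2\le\operatorname{tr}\Sigma+2\|\Sigma\|\,\mathrm{KL}(v\|Q).$$

*Proof.* Under both sampling schemes, the multiplicities of the indices are negatively associated [14]. This means that nondecreasing functions of disjoint sets of coordinates have nonpositive covariance. The $\eta_i$ inherit this property.

With Hoeffding's lemma, it gives $\mathbf E_Qe^{\langle a,\eta\rangle}\le e^{\|a\|^2/8}$ when the entries of $a$ have one sign. Splitting a general $a$ by sign and applying Cauchy–Schwarz gives

$$\mathbf E_Qe^{\langle a,\eta\rangle}\le e^{\|a\|^2/4}.$$

The first claim follows from (1) with $X=\langle a,\eta\rangle$ and $a=2\mathbf E_v\eta$.

For $0\preceq M\preceq I$ and a standard Gaussian vector $Z$,

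$$\mathbf E_Qe^{\eta^\top M\eta/2}=\mathbf E_Z\mathbf E_Qe^{\langle M^{1/2}Z,\eta\rangle}\le\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$

Put $\Gamma=\mathbf E_v\eta\eta^\top$. By (1) and rescaling, every $M\succeq0$ satisfies

$$\operatorname{tr}(\Gamma M)\le\operatorname{tr}M+2\|M\|\,\mathrm{KL}(v\|Q).$$

The matrix $C=\mathbf E_v\eta\psi^\top$ obeys $|a^\top Cb|\le\|\Gamma^{1/2}a\|\,\|\Sigma^{1/2}b\|$. Therefore $C=\Gamma^{1/2}U\Sigma^{1/2}$ for some $U$ with $\|U\|\le1$. Its squared Frobenius norm is $\operatorname{tr}(\Gamma U\Sigma U^\top)$, and taking $M=U\Sigma U^\top$ finishes the proof. ∎

#### 5.2.1 How stable is the entropy-penalized combiner?

**Theorem 5.2 (Stability with the entropy penalty).** *For $T=\infty$ and all base algorithms, $\mathcal D$, $x$ and $\kappa\ge0$,*

$$S_1\le\beta_0+\frac8q\sqrt{\frac\kappa m}+\frac{4\kappa^{3/2}}{q^2m},\qquad S_2\le\beta_0+\frac8q\sqrt{\frac\kappa m}+\frac{2\kappa^{3/4}}{q\sqrt m}.$$

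*For finite $T$, both bounds hold after adding $2(2+\sqrt\kappa)\sqrt{e^\kappa/T}$.*

For large $\kappa$, using Lemma 5.1(b) with Lemma 5.2 gives only $\kappa/\sqrt m$. To do better, we split the ensemble into groups whose members make similar training predictions, and compensate for a deletion inside each group.

Decompositions of this type are due to Eldan [16]; see also El Alaoui and Montanari [17]. We need a covariance bound for every group, rather than on average. It follows from Lindsay's optimality condition for mixture likelihoods [18].

**Lemma 5.3 (Decomposition).** *For $\kappa>0$ and $w$ of full support, there is a finite mixture $w=\sum_\zeta\pi_\zeta w_\zeta$ of distributions of full support such that*

$$\mathbf E_{w_\zeta}\phi=\zeta,\qquad\|\mathrm{Cov}_{w_\zeta}(\phi)\|\le\frac1\kappa,\qquad\sum_\zeta\pi_\zeta\mathrm{KL}(w_\zeta\|w)\le\frac\kappa8 .$$

*Proof.* Put $K_\zeta(r)=\exp(-\kappa\|\phi(r)-\zeta\|^2/2)$. As $\zeta$ ranges over $\operatorname{conv}\phi(\Omega)$, these functions have a compact convex hull in $\mathbb R^\Omega$. Let $K=\sum_\zeta\pi_\zeta K_\zeta$, with all $\pi_\zeta>0$, maximize $\mathbf E_w\log K$ over that hull.

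Differentiating toward $K_{\zeta'}$ gives $\mathbf E_w[K_{\zeta'}/K]\le1$ for $\zeta'\in\operatorname{conv}\phi(\Omega)$. This extends to all $\zeta'\in\mathbb R^m$, since projecting $\zeta'$ onto $\operatorname{conv}\phi(\Omega)$ can only increase $K_{\zeta'}$. The $\pi$-average of the left side is 1, so equality holds at each atom of $\pi$. Thus the $w_\zeta=wK_\zeta/K$ are distributions whose mixture is $w$.

Taking $\zeta'=\zeta+a$ gives

$$\mathbf E_{w_\zeta}e^{\kappa\langle a,\phi-\zeta\rangle}\le e^{\kappa\|a\|^2/2}.$$

Expanding to second order at $a=0$ proves the first two claims. Finally, $K_\zeta\le1$ and the maximality of $K$ give

$$\sum_\zeta\pi_\zeta\mathrm{KL}(w_\zeta\|w)\le-\mathbf E_w\log K\le-\mathbf E_w\log K_{\mathbf E_w\phi}=\frac\kappa2\operatorname{tr}\mathrm{Cov}_w(\phi)\le\frac\kappa8.\qquad∎$$

*Proof of Theorem 5.2.* The optimality condition gives $h\propto e^{-\kappa G}$. Hence $e^{-\kappa}\le h\le e^\kappa$ and $\mathrm{KL}(w\|Q)\le\kappa$.

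First let $T=\infty$. By Theorem 4.1 we may assume $\kappa>0$. Write $w^i=w(\cdot\mid\Omega_i)$ and $u^i=u_{Q_i}$. By Lemma 5.1(a),

$$|\Delta_i|\le|\mathbf E_{w^i}f-\mathbf E_wf|+\mathrm{TV}(u^i,w^i)+\min\{1,\kappa/(2m)\}. \tag{6}$$

*Step 1: conditioning the weights.* Put $\bar f=f-\mathbf E_wf$. The first term of (6) is $d_i=|\mathbf E_w[\eta_i\bar f]|/w(\Omega_i)$. We claim that

$$\Big(\frac1m\sum_id_i^2\Big)^{1/2}\le\beta_0+\frac1q\sqrt{\frac{7\kappa}m}. \tag{7}$$

Suppose $\kappa\ge1$. By Lemma 5.2, at most $4\kappa/q^2$ indices have $w(\Omega_i)<q/2$, and each has $d_i\le1$. By the same lemma, the others contribute at most $(1+2\kappa)/q^2$ to $\sum d_i^2$. The total is at most $7\kappa/q^2$.

Suppose $\kappa<1$. The positive semidefinite matrix $\mathbf E_Q\eta\eta^\top$ has diagonal entries $pq$ and equal nonpositive off-diagonal entries. So its norm is at most $pqm/(m-1)$. Also $\mathbf E_w[\eta_i\bar f]=\mathbf E_Q[\eta_ih\bar f]$, $\mathbf E_Q[(h\bar f)^2]\le e^\kappa/4$ and $w(\Omega_i)\ge e^{-\kappa}q$. The left side of (7) is therefore at most $e^{3\kappa/2}\beta_0$. Since $e^{3\kappa/2}\le1+3.5\sqrt\kappa$ and $\beta_0\le1/(q\sqrt{8m})$, (7) follows.

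*Step 2: a variational bound.* For $v$ supported on $\Omega_i$, (5) and the form of $h$ give

$$\kappa R(v)+\mathrm{KL}(v\|Q_i)=\kappa B(v)+\mathrm{KL}(v\|w^i)+\text{const}. \tag{8}$$

Since $u^i$ minimizes this and $B\ge0$, every such $v$ satisfies

$$\mathrm{KL}(u^i\|w^i)\le\frac\kappa2\|\mathbf E_v\phi-\mathbf E_w\phi\|^2+\mathrm{KL}(v\|w^i). \tag{9}$$

*Step 3: compensating inside groups.* Take the mixture of Lemma 5.3 and define

$$\rho_{\zeta i}=\frac{w_\zeta(\Omega_i)}q,\qquad a_i=\sum_\zeta\pi_\zeta(\rho_{\zeta i}-1)^2,\qquad b_i=\frac1{q^2}\sum_\zeta\pi_\zeta\big\|\mathbf E_{w_\zeta}[\eta_i(\phi-\zeta)]\big\|^2 .$$

We have

$$\sum_\zeta\pi_\zeta\mathrm{KL}(w_\zeta\|Q)=\sum_\zeta\pi_\zeta\mathrm{KL}(w_\zeta\|w)+\mathrm{KL}(w\|Q)\le\frac{9\kappa}8 .$$

Applying Lemma 5.2 to each $w_\zeta$ gives

$$\sum_ia_i\le\frac{9\kappa}{8q^2},\qquad\sum_ib_i\le\frac1{q^2}\Big(\frac14+\frac2\kappa\cdot\frac{9\kappa}8\Big)=\frac5{2q^2}. \tag{10}$$

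Fix $i$ with $a_i\le1/8$ and write $\rho_\zeta=\rho_{\zeta i}$. The groups with $\rho_\zeta<1/2$ have total mass $\varepsilon\le4a_i\le1/2$. Let $\pi'$ be $\pi$ conditioned on $\rho_\zeta\ge1/2$, so that $\pi'\le2\pi$. We use

$$v=\sum_\zeta\pi'_\zeta\,w_\zeta(\cdot\mid\Omega_i)$$

in (9).

Conditioning group $\zeta$ moves its mean by $\mathbf E_{w_\zeta}[\eta_i(\phi-\zeta)]/(q\rho_\zeta)$. By Jensen's inequality, the $\pi'$-average of these moves has norm at most $\sqrt{8b_i}$. Replacing $\pi$ by $\pi'$ moves the average of the centers $\zeta$ by at most $\varepsilon$. Hence

$$\|\mathbf E_v\phi-\mathbf E_w\phi\|^2\le16b_i+32a_i^2 .$$

The distribution $w^i$ mixes the same conditioned groups, with weights $\pi_\zeta\rho_\zeta/\mathbf E_\pi\rho$. By data processing,

$$\mathrm{KL}(v\|w^i)\le-\log(1-\varepsilon)+\log\mathbf E_\pi\rho-\mathbf E_{\pi'}\log\rho .$$

For $\rho\ge1/2$ we have $-\log\rho\le1-\rho+(\rho-1)^2$. Also $\log\mathbf E_\pi\rho\le\mathbf E_\pi\rho-1\le\mathbf E_{\pi'}\rho-1$, because $\pi'$ discards the smallest values of $\rho$. Thus

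$$\mathrm{KL}(v\|w^i)\le2\varepsilon+2a_i\le10a_i .$$

Now (9) and Pinsker's inequality give $\mathrm{TV}(u^i,w^i)^2\le5a_i+4\kappa b_i+8\kappa a_i^2$. Since $\mathrm{TV}\le1$,

$$\mathrm{TV}(u^i,w^i)\le\sqrt{8a_i+4\kappa b_i}+\min\{1,\sqrt{8\kappa}\,a_i\}. \tag{11}$$

This also holds, trivially, when $a_i>1/8$.

*Step 4: averaging over $i$.* By (10), the first term of (11) has root mean square at most $q^{-1}\sqrt{19\kappa/m}$. The second lies in $[0,1]$, so its mean and its mean square are both at most $4\kappa^{3/2}/(q^2m)$. The last term of (6) is at most $\sqrt{\kappa/(2m)}$. Combining these with (7) and $\sqrt7+\sqrt{19}+1/\sqrt2<8$ proves both bounds for $T=\infty$.

*Step 5: finitely many members.* For the empirical distribution $\mu$ we have $v_\mu=h\mu/\mathbf E_\mu h$. This is self-normalized importance sampling, and we use the standard estimate for it (see [20]). If $\psi$ is $f$ or $\phi$, centered under $w$, then $\|\psi\|\le1$ and

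$$\mathbf E_{v_\mu}\psi=\mathbf E_\mu[h\psi]+(1-\mathbf E_\mu h)\,\mathbf E_{v_\mu}\psi .$$

Each term on the right has second moment at most $\mathbf E_Qh^2/T\le e^\kappa/T$. By Lemma 5.1(b), the finite and infinite ensembles differ at $x$ by at most $(2+\sqrt\kappa)\sqrt{e^\kappa/T}$ in root mean square. Apply this to $\mathcal D$ and to each $\mathcal D^{\setminus i}$. ∎

#### 5.2.2 How stable is the ridge-penalized combiner?

With the ridge penalty, a number of members polynomial in $\kappa$ suffices.

**Theorem 5.3 (Stability with the ridge penalty).** *For all base algorithms, $\mathcal D$, $x$, $\kappa\ge0$ and $T\le\infty$,*

$$S_1\le S_2\le(2+\sqrt\kappa)\left(\frac1q\sqrt{\frac{1+2\log(1+\kappa)}m}+2\sqrt{\frac{1+\kappa}{qT}}\right)+\frac\kappa{2m}.$$

*Proof.* The linearized problem has the solution $v_\mu=h_\mu\mu$, where $h_\mu=(\alpha_\mu-\kappa G)_+$ and $\alpha_\mu$ is chosen so that $\mathbf E_\mu h_\mu=1$. In particular $h=h_Q\le1+\kappa$, and so $\mathrm{KL}(w\|Q)\le\log(1+\kappa)$.

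For $\psi\in\{1,f,\phi\}$, put $d_\mu(\psi)=\|\mathbf E_\mu[h\psi]-\mathbf E_Q[h\psi]\|$. The function $h_\mu-h$ has constant sign, so $\mathbf E_\mu|h_\mu-h|=d_\mu(1)$. Hence $\|\mathbf E_{v_\mu}\psi-\mathbf E_w\psi\|\le d_\mu(\psi)+d_\mu(1)$, and Lemma 5.1(b) gives

$$|\mathbf E_{u_\mu}f-\mathbf E_wf|\le d_\mu(f)+d_\mu(1)+\tfrac12\sqrt\kappa\,\big(d_\mu(\phi)+d_\mu(1)\big). \tag{12}$$

We have $d_Q(\psi)=0$ and $d_{Q_i}(\psi)=\|\mathbf E_w[\eta_i\psi]\|/q$. By Lemma 5.2,

$$\sum_id_{Q_i}(\psi)^2\le\frac{1+2\log(1+\kappa)}{q^2}.$$

Under $Q$ and under each $Q_i$, the second moment of $h$ is at most $(1+\kappa)/q$. So passing to the empirical distribution of $T$ draws adds at most $\sqrt{(1+\kappa)/(qT)}$ to the root mean square of each $d_\mu(\psi)$. Apply (12) to the members drawn for $\mathcal D$ and to those drawn for $\mathcal D^{\setminus i}$. Then delete row $i$ using Lemma 5.1(a). ∎

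For example, fix $\lambda$, use the ordinary bootstrap and take $T\ge m$. With either penalty, bag-stacking has hypothesis stability $O(m^{-1/2})$ for every Lipschitz loss. This holds however many base algorithms are used and however unstable they are.

### 5.3 Does stacking improve bagging and subbagging?

In the worst case it does not, and the upper bounds give the exact cost. Let $S_k^*$ be the supremum of $S_k$ over base algorithms, seed distributions, training sets and test inputs.

**Theorem 5.4 (Exact worst-case stability).** *Take the squared loss, $T=\infty$ and an even $m\ge32$. Use bootstrap bags of size $n=m$ or subsamples of size $n=m/2$. Uniformly in $\kappa\ge0$, the entropy penalty gives*

$$S_1^*\asymp\min\Big\{1,\ \sqrt{\frac{1+\kappa}m}+\frac{\kappa^{3/2}}m\Big\},\qquad S_2^*\asymp\min\Big\{1,\ \frac{(1+\kappa)^{3/4}}{\sqrt m}\Big\},$$

*and the ridge penalty gives*

$$S_1^*\asymp S_2^*\asymp\min\Big\{1,\ \sqrt{\frac{(1+\kappa)\log(2+\kappa)}m}\Big\}.$$

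*Proof.* Here $q\ge1/4$, so the upper bounds follow from Theorems 5.2 and 5.3. For the lower bounds take $x_j=j$ and $x=0$. A base algorithm can then read off its bag, so the predictions may be any $[0,1]$-valued functions of $r$. We need three preliminaries.

*Rescaling.* Let $\kappa'\le\kappa$. Multiplying the labels and the predictions at training inputs by $\sqrt{\kappa'/\kappa}$ reproduces, at parameter $\kappa$, the weights of an instance at parameter $\kappa'$. So each lower bound below persists when $\kappa$ increases.

*Coordinates.* For $N<m/2$, the functions $e_0=1$ and $e_a(j)=\sqrt2\cos(2\pi aj/m)$, $1\le a\le N$, are orthonormal under the uniform distribution on $\{1,\dots,m\}$. Given $\psi(r),\bar y\in\mathbb R^{N+1}$, set

$$f_r(j)=\frac12+\frac18\sum_a\psi_a(r)e_a(j),\qquad y_j=\frac12+\frac18\sum_a\bar y_ae_a(j).$$

These lie in $[0,1]$ if $|\psi_0|+\sqrt2\sum_{a\ge1}|\psi_a|\le4$, and likewise for $\bar y$. Then

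$$\kappa R(v)=\frac s2\|\mathbf E_v\psi-\bar y\|^2,\qquad s=\frac\kappa{64}.$$

*A count statistic.* Let $k$ be the number of bag entries in the first half of the indices, and put $W=2k-n$. The law of $k$ is proportional to $\binom nk$ or to $\binom nk^2$, so $W$ is symmetric. Stirling's formula gives $Q(W=j)\ge cn^{-1/2}e^{-2j^2/n}$ for $|j|\le3n/4$ and $j\equiv n\pmod 2$. Summing over $[t,t+\sqrt n]$ yields

$$Q(W\ge t)\ge ce^{-4t^2/n},\qquad0<t\le n/2. \tag{13}$$

For $i$ in the first half, $Q(\Omega_i\mid k)$ equals $(1-2/m)^k$ or $1-2k/m$. In both cases, increasing $k$ by one multiplies it by at most $1-2/m$. Hence

$$Q_i(W\le-t)\ge Q(W\le-t),\qquad Q_i(W\ge t)\le e^{-2t/m}\,Q_i(W\le-t). \tag{14}$$

The second half is symmetric, so when using $W$ we treat only the first half.

**Construction 1: the term $\sqrt{(1+\kappa)/m}$.** This is a tilted version of the threshold example of [8]. Let the seed be a fair sign $\sigma$. Put $t=\frac14\sqrt{n\min\{1+\kappa,n\}}$ and $E=\{\sigma W\ge t\}$. Set

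$$y_j=1,\qquad f_r(j)=\tfrac12\mathbf 1_E\quad(1\le j\le m),\qquad f_r(0)=\tfrac12(1+\sigma\mathbf 1_E).$$

By symmetry, $F_{\mathcal D}(0)=1/2$. On $\mathcal D^{\setminus i}$, every residual is at least $1/2$. So the entropy-penalized weights are proportional to $Q_ie^{\tau\mathbf 1_E}$ for some $\tau\ge\kappa/4$. With $\alpha_\pm=Q_i(\pm W\ge t)$, (14) gives

$$|\Delta_i|=\frac{e^\tau(\alpha_--\alpha_+)}{4+2(e^\tau-1)(\alpha_-+\alpha_+)}\ge\frac{1-e^{-2t/m}}4\cdot\frac{e^\tau\alpha_-}{1+e^\tau\alpha_-}.$$

By (13) and (14), $e^\tau\alpha_-\ge c$. Thus $|\Delta_i|\ge c\min\{1,\sqrt{(1+\kappa)/m}\}$ for every $i$.

At $\kappa=0$ the two penalties agree, so rescaling gives $S_1^*\ge c/\sqrt m$ for both. This proves the theorem when $\kappa$ or $m$ is bounded by an absolute constant. From now on both are large.

**Construction 2: the term $\kappa^{3/2}/m$.** By rescaling, assume $\kappa\le m^{2/3}$. We build about $\sqrt\kappa$ useful groups of members, each of which needs about $\kappa$ particular examples. Put

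$$N=\lfloor\sqrt s/16\rfloor\ge9,\qquad b=\lfloor s/2\rfloor,\qquad\delta=\frac1{2N}.$$

Then $s\delta^2\ge64$ and $Nb\le m/4$. Choose disjoint index sets $I_1,\dots,I_N$ of size $b$.

The seed equals each $a\in\{1,\dots,N\}$ with probability $1/(4N)$. It equals each $\sigma\in\{\pm1\}^N$ with probability $2^{-N}/8$, and it equals 0 with probability $5/8$. Define

$$H_a=\{\omega=a,\ I_a\subseteq\text{bag}\},\qquad H=\bigcup_{a=1}^NH_a,\qquad H_*=\{\omega\in\{\pm1\}^N\},\qquad H_0=\{\omega=0\}.$$

On $H_a$, let $\psi_0=\psi_a=1$ and let the other coordinates vanish. On $H_*$, let $\psi=(0,4\delta\sigma)$. Elsewhere let $\psi=0$. The test prediction is $f_r(0)=\mathbf 1_{H_*}$.

A bag contains $I_a$ with probability at least $4^{-b}$. For subsamples, the probability is $\prod_{j=0}^{b-1}\frac{n-j}{m-j}$. For the bootstrap, the probability that each element of $I_a$ appears exactly once is

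$$\frac{m!}{(m-b)!\,m^b}\Big(1-\frac bm\Big)^{m-b}\ge\Big(\frac3{4e}\Big)^b .$$

Since also $Q(H)\le1/4$, the number $\tau=\log\frac{1-Q(H)}{Q(H)}$ satisfies $0<\tau\le(b+1)\log4\le s$.

Define $w\propto Qe^{\tau\mathbf 1_H}$ and choose the labels by $\bar y=\mathbf E_w\psi+(\tau/s,0,\dots,0)$. The range conditions hold, because $|\psi_0|+\sqrt2\sum_{a\ge1}|\psi_a|\le3$. Moreover $\kappa G=-\tau\mathbf 1_H+\text{const}$, so $w$ is the optimal weighting on $\mathcal D$. It satisfies $w(H_a)=\delta$ and $\mathbf E_w\psi=(\frac12,\delta,\dots,\delta)$. Outside $H$ we have $\frac12\le w/Q\le\frac23$, so

$$F_{\mathcal D}(0)=w(H_*)\le\tfrac1{12}.$$

Now delete $i\in I_a$. By (8), $u^i$ minimizes

$$\Phi(v)=\frac s2\|\mathbf E_v\psi-\mathbf E_w\psi\|^2+\mathrm{KL}(v\|w)$$

over distributions on $\Omega_i$. These give no mass to $H_a$. If $v(H_*)\le1/8$, then $\mathbf E_v\psi_a\le\delta/2$, and hence $\Phi(v)\ge s\delta^2/8$.

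Compare this with the distribution $v$ that has the following masses, spread proportionally to $w$ within each set:

- $1/(2(N-1))$ on $H_{a'}\cap\Omega_i$, for each $a'\in\{1,\dots,N\}\setminus\{a\}$;
- $1/4$ on $H_*\cap\{\sigma_a=1\}\cap\Omega_i$;
- $1/4$ on $H_0\cap\Omega_i$.

Its mean matches $\mathbf E_w\psi$ in coordinates $0$ and $a$, and differs by $\delta/(N-1)$ in each other coordinate. Negative association gives $Q(\Omega_i\mid H_{a'})\ge q$. It follows that $v/w\le8/q\le32$ on all the listed sets. Therefore

$$\Phi(v)\le\frac{s\delta^2}{2(N-1)}+\log32\le\frac{s\delta^2}{16}+\log32<\frac{s\delta^2}8 .$$

So $u^i(H_*)>1/8$. By Lemma 5.1(a),

$$|\Delta_i|\ge\frac1{24}-\frac\kappa{2m}\ge\frac1{48}.$$

This holds for $Nb\ge c\kappa^{3/2}$ indices. Hence $S_1\ge c\kappa^{3/2}/m$ and $S_2\ge c\kappa^{3/4}/\sqrt m$. Together with Construction 1, this settles the entropy penalty.

**Construction 3: the ridge penalty.** By rescaling, assume $\kappa\le m/\log m$. Put $t=\frac14\sqrt{n\log s}$. By (13), $Q(|W|\ge t)\ge1/s$. Let the seed consist of a fair sign $\sigma$ and an independent coin, biased so that $E=\{|W|\ge t,\ \text{heads}\}$ has probability $1/s$. Take $N=1$, $\bar y=(\frac12,0)$ and

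$$\psi=\big(\mathbf 1_E,\ \mathbf 1_E\operatorname{sign}W+s^{-1/2}\sigma\mathbf 1_{E^c}\big),\qquad f_r(0)=\tfrac12(1+\sigma\mathbf 1_{E^c}).$$

By symmetry, $F_{\mathcal D}(0)=1/2$. Put $\alpha=Q_i(E)$ and $\theta=\mathbf E_{Q_i}[\operatorname{sign}W\mid E]$. By (14) and $q\ge1/4$,

$$\frac1{2s}\le\alpha\le\frac4s,\qquad \tanh\frac tm\le|\theta|<1 .$$

By Jensen's inequality, $u^i/Q_i$ is constant on each of the four level sets of $\psi$. Parametrize such weights $v$ by

$$M=v(E),\qquad d=\mathbf E_v[\mathbf 1_E\operatorname{sign}W],\qquad\nu=\mathbf E_v[\sigma\mathbf 1_{E^c}],$$

subject to $|d|\le M$ and $|\nu|\le1-M$. The test prediction is $(1+\nu)/2$. Twice the objective, plus 1, equals

$$s\Big(M-\frac12\Big)^2+s\Big(d+\frac\nu{\sqrt s}\Big)^2+\frac{M^2}\alpha+\frac{(d-\theta M)^2}{\alpha(1-\theta^2)}+\frac{(1-M)^2+\nu^2}{1-\alpha}.$$

At $(M,d,\nu)=(\frac18,\frac\theta8,0)$ this is at most $3s/16+2$. For large $s$, the minimizer therefore has $\frac1{20}\le M\le\frac{19}{20}$.

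If $|\nu|=1-M$ at the minimizer, then $|\nu|\ge1/20$. Otherwise, stationarity in $\nu$ gives $\sqrt s\,d=-\nu\big(1+\frac1{1-\alpha}\big)$. Then $|\nu|\ge\sqrt s|d|/3$ and $|d+\nu/\sqrt s|\le|d|$. Either $|d|=M$, or stationarity in $d$ gives $|d-\theta M|\le s\alpha|d|\le4|d|$. In both cases $|d|\ge|\theta|M/5$. Altogether,

$$|\nu|\ge\min\Big\{\frac1{20},\frac{\sqrt s\,|\theta|}{300}\Big\}\ge c\sqrt{\frac{\kappa\log\kappa}m}.$$

Finally, $|\Delta_i|\ge|\nu|/2-\kappa/(2m)$ by Lemma 5.1(a). Since $\kappa/m\le\sqrt{\kappa/m}$ and $\kappa$ is large, $|\Delta_i|\ge c\sqrt{\kappa\log\kappa/m}$ for every $i$. ∎

For example, take the entropy penalty with $\lambda=m^{-2/3}$. With the members held fixed, the combiner has uniform stability $O(m^{-1/3})$. With the weights held uniform, the ensemble has stability $O(m^{-1/2})$. Yet in bag-stacking, a constant fraction of the deletions can each change a prediction by a constant.

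## 6 Conclusion

The stabilities of the parts of a cross-validated stack add, with an interaction term that is amplified by the sample size. Resampling followed by a penalized convex combiner is stable for arbitrary bounded base algorithms. For a fixed penalty parameter it keeps the $m^{-1/2}$ rate of bagging, and Theorem 5.4 gives the exact cost of weakening the penalty.

The upper bounds in Section 5.2 apply to every training set, and therefore to hypothesis stability. The matching lower bounds concern worst-case training sets and infinite ensembles, as in [8]. We have not determined whether i.i.d. data allow a better dependence on $\lambda$, nor the optimal dependence on $T$ and $q$.
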